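# Hessenberg Reduction and Related Problems in Polylogarithmically Many Matrix Multiplications

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable algorithms for Hessenberg, tridiagonal, bidiagonal and Hessenberg-Triangular reduction produce the columns of the condensed form one after another. Blocking and bulge chasing lower their data movement, but leave a chain of at least linearly many dependent steps. The known algorithms of polylogarithmic depth factorise a Krylov matrix, and work with numbers whose length is at least linear in the order of the matrix.

We show that neither the long chain nor the long numbers are needed. For real $N\times N$ inputs, we give randomised algorithms that perform each of the four reductions with backward error $\varepsilon$ using $\log^{O(1)}(N/\varepsilon)$ matrix multiplications, transpositions and entrywise operations, on numbers of $\log^{O(1)}(N/\varepsilon)$ bits. The reductions therefore have polylogarithmic depth and nearly the bit complexity of matrix multiplication. The main tool is a deterministic parallel substitute for the Leja ordering of separated points in the plane.

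On an external memory machine with two disks and enough scratch space, our algorithms make only polylogarithmically many seeks, and their I/O complexity is within a polylogarithmic factor of that of conventional matrix multiplication. For one disk, we prove a trade-off between seeks and data movement for conventional matrix multiplication, which is tight for matrices stored by tiles.

## 1 Introduction

When a matrix is too large for the main memory, the cost of computing with it is governed by how much data moves and by how often the movement is interrupted. Matrix multiplication behaves well on both counts, and it parallelises well. Much of the design of out-of-core (OOC) and parallel linear algebra is therefore an attempt to express other computations through a few large matrix multiplications.

The two sided reductions to condensed form have resisted this. A transformation applied from the right alters the next column to be reduced, so the columns appear to need treatment in sequence. This paper shows that the dependence can be removed, at the price of randomisation and polylogarithmic factors.

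### 1.1 The External Memory Model

We use the model of Aggarwal and Vitter [2], with a main memory of $M$ words and blocks of $B$ words, together with the seek complexity of Mohanty [18]. A disk is a linear array of blocks. An I/O is a *seek* unless its block is equal or adjacent to the block of the previous I/O on the same disk. A sequential run may thus be much longer than $M$. We assume that $M/B$ is a sufficiently large integer and that $N^2\ge M$.

Our algorithms are stated in a form that does not depend on the machine. A *matrix step* acts on $N\times N$ matrices of complex fixed point numbers with $b$ bits, and is one of the following:

- a matrix multiplication, with the result rounded;
- a transposition;
- an entrywise operation $Z_{ij}=\phi(i,j,X_{ij},Y_{ij},\dots)$ on $O(1)$ matrices, where $\phi$ takes time polynomial in $b+\log N$ and may use random bits.

For an accuracy $0<\varepsilon\le 1/2$, put $\ell=\log_2(N/\varepsilon)$. A *short program* is a sequence of $\ell^{O(1)}$ matrix steps with $b=\ell^{O(1)}$. The sequence depends only on $N$ and $\varepsilon$, and the inputs are supplied to $b$ bits. The notation $\tilde O$ hides a factor $\ell^{O(1)}$.

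### 1.2 OOC and Parallel Algorithms for Two Sided Reductions

Mohanty [18] analyses the traditional reductions and finds that they need $O(N^3/B)$ I/Os even when blocked. Passing through a banded form, he obtains Hessenberg and Hessenberg-Triangular reductions with $O(N^3/(B\sqrt M))$ I/Os and $O(N^3/M)$ seeks for $N\ge M^{3/2}$, and I/O efficient tridiagonal and bidiagonal reductions. The data movement matches the lower bound for conventional algorithms [5]. He also asks whether transposition and multiplication can move more than $O(\sqrt M/B)$ blocks per seek.

Successive band reduction is developed further for symmetric matrices in [6, 23]. On $p$ processors, the algorithm of [23] communicates $O(N^2/p^{\alpha})$ words in $O(p^{\alpha}\log^2p)$ supersteps, for $1/2\le\alpha\le2/3$. All these algorithms have depth $\Omega(N)$. Reproducing even the one sided Householder algorithm is P-complete [17].

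In exact arithmetic there is a shortcut [11]. One forms the Krylov matrix $(v,Av,\dots,A^{N-1}v)$ by repeated squaring and computes its QR decomposition. However, the Krylov matrix of every real symmetric matrix has a condition number exponential in $N$ [10]. This route therefore works with numbers of $\Omega(N)$ bits and loses that factor in work. It is an instance of the conflict between parallelism and stability surveyed by Demmel [13].

Banks, Garza-Vargas, Kulkarni and Srivastava [8] diagonalise a matrix in nearly matrix multiplication time and polylogarithmic precision, after a random perturbation. We adopt their notion of stability. Diagonalisation does not by itself give a Hessenberg form with a prescribed first basis vector. It only turns the Krylov matrix into a Vandermonde matrix, which can still be exponentially ill conditioned.

### 1.3 Contributions of this Paper

We write $\|\cdot\|$ for the Euclidean and spectral norms. A real matrix $Q$ is *$\varepsilon$-orthogonal* if $\|Q^TQ-I\|_F\le\varepsilon$.

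**Theorem 1.1.** *Let $N\ge16$, and let $A,A_2\in\mathbb R^{N\times N}$ have norm at most $1$. Each of the following tasks has a randomised short program that succeeds with probability at least $1-\varepsilon/N$ and otherwise reports failure.*

*(a) Given a real unit vector $v$, find an $\varepsilon$-orthogonal $Q$ and an upper Hessenberg $H$ with $\|Q^TAQ-H\|_F\le\varepsilon$ and $\|Qe_1-v\|\le\varepsilon$.*

*(b) For symmetric $A$, do the same with $H$ symmetric and tridiagonal.*

*(c) Find $\varepsilon$-orthogonal $U,V$ and an upper bidiagonal $R$ with $\|U^TAV-R\|_F\le\varepsilon$.*

*(d) Find $\varepsilon$-orthogonal $Q,Z$, an upper Hessenberg $H$ and an upper triangular $R$ with $\|Q^TAZ-H\|_F\le\varepsilon$ and $\|Q^TA_2Z-R\|_F\le\varepsilon$.*

No assumption is made on eigenvalue gaps, conditioning or rank. Replacing each transformation by its orthogonal polar factor shows that the output is an exact condensed form of data within $O(\varepsilon)$ of the input. In particular, (a) and (b) deliver all $N$ steps of the Arnoldi and Lanczos processes for a nearby matrix and starting vector.

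**Corollary 1.2.** *The randomised reductions of Theorem 1.1 can be carried out at each of the following costs. In (b) and (c), $M$ is assumed to exceed a suitable fixed power of $\ell$.*

*(a) Boolean depth $\ell^{O(1)}$ and $\tilde O(N^{\omega_0})$ bit operations, for any fixed $\omega_0$ greater than the exponent of matrix multiplication.*

*(b) On two disks, $\tilde O(N^3/(B\sqrt M))$ I/Os and $\ell^{O(1)}$ seeks, with $\tilde O(N^3/\sqrt M)$ words of disk space.*

*(c) On one disk, $\tilde O(qN^3/(B\sqrt M))$ I/Os and $\tilde O(N^3/(qM^{3/2}))$ seeks, for any $1\le q\le N/\sqrt M$.*

*(d) On $p\le N^2$ processors, $\ell^{O(1)}$ supersteps, with $\tilde O(N^2/p^{2/3})$ words of communication and memory per processor.*

To the best of our knowledge, (a) was not known for the Hessenberg reduction, or for the tridiagonal reduction with a prescribed starting vector.

Two further results put these costs in context. Theorem 4.3 shows that one Hessenberg reduction with $v=e_1$ computes a matrix product, so the two problems are equivalent up to polylogarithmic factors. Theorem 6.2 shows that conventional matrix multiplication on one disk, moving $W$ words with $S$ seeks, obeys
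$$W\,(S+N^2/M)=\Omega(N^6/M^2).$$
This is the curve traced in (c). We do not claim this lower bound for unrestricted algorithms.

The central step is to order the eigenvalues so that the Newton basis of the Krylov spaces is well conditioned. The usual choice is the Leja ordering [4, 21], which picks one point at a time. We pick half of the points at once, by solving a constrained equilibrium problem of the kind introduced by Rakhmanov [20] and used by Kuijlaars [16] to study the Lanczos method. A maximum principle lets us solve it in polylogarithmically many Newton steps.

### 1.4 Organisation of this Paper

Section 2 collects the basic routines. Section 3 constructs the ordering. Section 4 gives the Hessenberg reduction and its converse, and Section 5 derives the other three reductions. Section 6 analyses the I/O and seek complexities.

## 2 Preliminaries

Row sums, prefix sums and the broadcast of a vector are products with fixed $0/1$ matrices. To sort $N$ keys, compare all pairs entrywise, sum the rows to get the ranks, and form the permutation matrix. Each of these takes $O(1)$ matrix steps. Several instances of one program, of total order at most $N$, can be run together as the blocks of a block diagonal matrix.

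### 2.1 Finite Precision

A quantity is *moderate* if it has a bound $2^{\ell^{O(1)}}$ known in advance. Consider an exact computation of $\ell^{O(1)}$ operations. Each operation is a matrix sum, product, transposition or inversion, or an elementary function applied entrywise (arithmetic, conjugation, $\exp$, $\log$, square root, maximum, sign).

We call the computation *regular* if all its values have moderate norm and, for some $a=\ell^{O(1)}$, every operation is $2^a$-Lipschitz within distance $2^{-a}$ of its exact operands. For sums, products and inverses the second condition follows from the first. For a sign test, it asks that the tested number have a moderate reciprocal. Integer computations on the outcomes of such tests are carried out exactly.

**Lemma 2.1.** *For any $p=\ell^{O(1)}$, a short program computes the result of a regular computation to within $2^{-p}$, from approximations to its inputs with $\ell^{O(1)}$ bits.*

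*Proof.* Suppose there are $r$ operations, and that the inputs and each evaluation are accurate to $2^{-p'}$. By induction the error is at most $(2^a+1)^r2^{-p'}$. The choice $p'=p+(a+1)(r+1)$ gives the required accuracy and keeps all operands in their neighbourhoods.

Only inversion is not a matrix step. We treat it as in [19]. Take a moderate $\alpha\ge2\|X\|^2$ and put $E=I-X^*X/\alpha$. Then $1/(1-\|E\|)$ is moderate, and
$$X^{-1}=\alpha^{-1}\prod_{j\ge0}\bigl(I+E^{2^j}\bigr)X^*.$$
The first $\ell^{O(1)}$ factors give the accuracy needed. Their product is a regular computation without inversions, to which the first paragraph applies. □

### 2.2 QR Decomposition

**Lemma 2.2.** *If $\|Y\|$ and $\|Y^{-1}\|$ are moderate, then the decomposition $Y=QR$, with positive diagonal in $R$, is given by a regular computation.*

*Proof.* Partition $G=Y^*Y$ into halves and put $C=G_{11}^{-1}G_{12}$. Then
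$$G=\begin{pmatrix}I&0\\C^*&I\end{pmatrix}\begin{pmatrix}G_{11}&0\\0&G_{22}-G_{21}C\end{pmatrix}\begin{pmatrix}I&C\\0&I\end{pmatrix}.$$
The eigenvalues of both diagonal blocks lie between the extreme eigenvalues of $G$. Treat the two blocks simultaneously in the same way. After $\lceil\log_2N\rceil$ levels the middle factor is diagonal. Its square root, times the product of the upper triangular factors, is $R$. Finally $Q=YR^{-1}$. □

### 2.3 Random Perturbation

We use the following consequence of Theorems 1.4G, 1.6 and 1.7G of [7] and the standard tail bound for the norm of a Gaussian matrix. Theorem 1.7G is applied to $A+2I$, which meets its lower bound on the norm.

**Lemma 2.3** ([7])**.** *There is an absolute constant $c$ with the following property. Let $N\ge16$, let $A$ be real with $\|A\|\le1$, let $0<\gamma<1$, and put $\kappa=(N/\gamma)^c$. Let $G$ have independent real Gaussian entries of mean $0$ and variance $1/N$, and put $A'=A+\gamma G$. With probability at least $0.99$, we have $\|G\|\le3$ and $\|A'^{-1}\|\le\kappa$, the eigenvalues of $A'$ are at least $1/\kappa$ apart, and $A'$ has an eigenvector matrix of condition number at most $\kappa$.*

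## 3 Ordering the Rows of a Vandermonde Matrix

For distinct nodes $z_1,\dots,z_N$, the unit lower triangular factor of the Vandermonde matrix $(z_i^{j-1})$ is
$$L_{ij}=\prod_{l<j}\frac{z_i-z_l}{z_j-z_l}.\tag{3.1}$$
For a poor order of the nodes, $L$ is exponentially ill conditioned. This section proves that a good order can be found quickly.

**Theorem 3.1.** *Let $N$ fixed point numbers in the open unit disc be given, at mutual distances at least $\delta$, where $\delta\le1$ and $\log(1/\delta)=O(\ell)$. A deterministic short program orders them so that*
$$\|L\|,\ \|L^{-1}\|\le2^{O(\ell^4)}.$$
*The bound continues to hold if each node is then moved by at most $\delta/(16N)$.*

### 3.1 Splitting a set of nodes

The order is found by repeated halving. Suppose that a set $J$ of $n\ge2$ nodes has been assigned to consecutive positions, and that the set $J_0$ of all nodes in earlier positions is known. We must choose the set $F\subset J$ of $k=\lfloor n/2\rfloor$ nodes that come first. Let $F'=J\setminus F$, and define
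$$w_i=\prod_{l\in J_0}(z_i-z_l),\qquad C_{ij}=\frac{w_i}{w_j}\prod_{l\in F\setminus\{j\}}\frac{z_i-z_l}{z_j-z_l}\quad(i\in F',\ j\in F).$$

Write $L_J$ for the principal submatrix on $J$ of the final matrix $L$. A column of $L_J$ with index in $F$ has the form $(w_i\pi(z_i))_{i\in J}$, where $\pi$ is a polynomial of degree less than $k$. Lagrange interpolation at $F$ therefore gives
$$L_J=\begin{pmatrix}I&0\\C&I\end{pmatrix}\begin{pmatrix}L_F&0\\0&L_{F'}\end{pmatrix}.\tag{3.2}$$
Our aim is to make $|C_{ij}|\le2^{O(\ell^3)}$.

We restate this in terms of logarithmic potentials. Put
$$\rho=\frac{\delta}{32N},\qquad\Gamma=N\ln\frac1\rho,\qquad\Lambda=8\Gamma,\qquad g(z)=\Lambda-\ln\max(|z|,\rho).$$
For $i,j\in J$, let
$$K_{ij}=g(z_i-z_j),\qquad K^0_{ij}=K_{ij}-\Lambda,\qquad f_i=-\ln|w_i|-k\Lambda.$$
Each logarithm of a truncated distance has modulus at most $\ln(1/\rho)$, and $|J_0|+n\le N$. Hence, for $x\in[0,1]^J$,
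$$\Bigl|(Kx+f)_i-\Lambda\Bigl(\sum_jx_j-k\Bigr)\Bigr|\le\Gamma.\tag{3.3}$$
Both $\|Kx+f\|_\infty$ and the operator norm $\|K\|_\infty$ are at most $9N\Gamma$.

If $\xi$ is the indicator vector of $F$ and $u=K\xi+f$, then substitution gives
$$\ln|C_{ij}|=u_j-u_i+\ln\frac{\rho}{|z_i-z_j|}\le u_j-u_i.\tag{3.4}$$
So we need the potential $u$ on the chosen nodes to be not much higher than on the others. We first find a fractional choice with this property, and then round it.

### 3.2 A maximum principle

**Lemma 3.2.** *If $D$ is diagonal with entries in $[0,1]$, then $I+KD$ is invertible and $\|(I+KD)^{-1}\|_\infty\le3$.*

*Proof.* Let $y$ be real, $q=Dy$ and $r=y+Kq$. The continuous function
$$h(z)=\sum_jq_j\,g(z-z_j)$$
satisfies $h(z_i)=r_i-y_i$. The function $-g$ is subharmonic in the plane and harmonic for $|z|>\rho$. Hence $h$ is subharmonic outside the discs $|z-z_j|\le\rho$ for which $q_j>0$.

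On such a disc the $j$-th term of $h$ is constant. For $l\ne j$, the value $g(z-z_l)$ differs from $g(z_j-z_l)$ by at most $2\rho/\delta=1/(16N)$. Also $y_j>0$, so $h(z_j)\le\|r\|_\infty$. As $\sum_l|q_l|\le N\|y\|_\infty$, we have on the disc
$$h\le\|r\|_\infty+\|y\|_\infty/16.\tag{3.5}$$

On the circle $|z|=e^{\Lambda}$ we have $|g(z-z_l)|=\bigl|\ln|1-z_l/z|\bigr|\le2e^{-\Lambda}\le1/(16N)$. So (3.5) holds there too. By the maximum principle it holds everywhere inside this circle.

The same argument applies to $-y$. Therefore
$$|y_i|\le|r_i|+|h(z_i)|\le2\|r\|_\infty+\|y\|_\infty/16,$$
and $\|y\|_\infty\le3\|r\|_\infty$. □

### 3.3 The fractional phase

Let $\sigma(t)=1/(1+e^{-t})$, applied to vectors entrywise. It satisfies $0<\sigma'\le1/4$ and $|(\ln\sigma')'|\le1$. For $T\ge1$, define
$$\Phi_T(y)=y+K\sigma(y/T)+f.$$
The map $y\mapsto-K\sigma(y/T)-f$ is continuous and bounded. By Brouwer's theorem $\Phi_T$ has a zero $y_T$, and $\|y_T\|_\infty\le9N\Gamma$.

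For any $y$ we have $\Phi_T(y)=(I+K\bar D)(y-y_T)$, where $\bar D$ is the diagonal matrix of difference quotients of $t\mapsto\sigma(t/T)$. Lemma 3.2 gives
$$\|y-y_T\|_\infty\le3\|\Phi_T(y)\|_\infty.\tag{3.6}$$
In particular the zero is unique.

The fractional choice will be $x^*=\sigma(y_1)$. We reach it by decreasing $T$. Put $\tau=\ln(1800N\Gamma)$. For $T'\le T$, define the $1$-Lipschitz function
$$\psi(t)=t-(1-T'/T)\max\bigl(-\tau T,\min(t,\tau T)\bigr).$$
A *Newton step at $T$* replaces $y$ by $y-(I+KD)^{-1}\Phi_T(y)$, where $D_{ii}=\sigma'(y_i/T)/T$.

---

**Algorithm 3.1.** *The fractional phase*

**Input:** $K$, $f$ and an accuracy $\theta=2^{-O(\ell)}$.

**Output:** A vector within $\theta/4$ of $x^*$ in each coordinate.

1. Set $T=720N\Gamma$ and $y=0$.
2. While $T>1$: put $T'=\max\bigl(1,(1-\tfrac1{200\tau})T\bigr)$, replace $y$ by $\psi(y)$, take one Newton step at $T'$, and set $T=T'$.
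3. Take $O(\ell)$ more Newton steps at $T=1$, and return $\sigma(y)$.

---

The local analysis of the Newton step below resembles that for logistic and matrix scaling objectives [3, 12]. Lemma 3.2 makes the constants independent of $N$.

**Lemma 3.3.** *Algorithm 3.1 is correct, takes $O(\ell^2)$ Newton steps, and can be run as a short program. Moreover $|\sum_ix_i^*-k|<1/4$.*

*Proof.* Consider a Newton step at $T$, and let $d$ and $d^+$ be the values of $y-y_T$ before and after it. Then
$$d^+=(I+KD)^{-1}K(D-\bar D)d=\bigl[I-(I+KD)^{-1}\bigr](I-D^{-1}\bar D)d.$$
The ratio $\bar D_{ii}/D_{ii}$ lies between $e^{-|d_i|/T}$ and $e^{|d_i|/T}$. By Lemma 3.2,
$$\|d^+\|_\infty\le4\bigl(e^{\|d\|_\infty/T}-1\bigr)\|d\|_\infty\le0.21\,\|d\|_\infty\qquad\text{if }\|d\|_\infty\le T/20.\tag{3.7}$$

We claim that $\|y-y_T\|_\infty\le T/80$ at every test of the loop. This is true at the start. To see that it is preserved, compare $\sigma(\psi(t)/T')$ with $\sigma(t/T)$. If $|t|\le\tau T$, the two arguments are equal. Otherwise they have the same sign and both exceed $\tau$ in modulus, so the values differ by at most $e^{-\tau}$. Also $|\psi(t)-t|\le T/200$. Hence
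$$\|\Phi_{T'}(\psi(y_T))\|_\infty\le\frac T{200}+9N\Gamma e^{-\tau}\le\frac T{100}.$$
By (3.6),
$$\|\psi(y)-y_{T'}\|_\infty\le\frac T{80}+\frac{3T}{100}\le\frac{T'}{20}.$$
By (3.7), the Newton step brings the distance below $T'/90$. An evaluation error of up to $1/720$ then leaves it below $T'/80$.

The loop runs $O(\tau\ln(N\Gamma))=O(\ell^2)$ times. Step 3 reaches the required accuracy by (3.7), if its evaluation errors are at most $\theta/1000$. By Lemma 3.2 each iteration is a regular computation, so Lemma 2.1 supplies these accuracies.

Finally, suppose $\sum_ix_i^*\ge k+1/4$. Since $y_1=-(Kx^*+f)$, inequality (3.3) shows that every coordinate of $y_1$ is at most $-\Gamma$. Then $\sum_ix_i^*\le Ne^{-\Gamma}\le1/32$, a contradiction. Similarly $\sum_ix_i^*\le k-1/4$ would imply $\sum_ix_i^*\ge n-1/32$. □

### 3.4 The rounding phase

We round by moving along null vectors of a few linear constraints, as in [9]. The constraints preserve mass and centre of mass locally, an idea used in the approximation of subharmonic functions [24]. Let $r=\lceil3\log_2N\rceil$, and let $\theta$ be the largest power of two not exceeding $1/(4rN)$.

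---

**Algorithm 3.2.** *The rounding phase*

**Input:** $x\in[0,1]^J$, whose entries are multiples of $\theta$, with $|\sum_ix_i-k|\le1/2$.

**Output:** $\xi\in\{0,1\}^J$ with exactly $k$ ones, equal to $x$ wherever $x$ is $0$ or $1$.

1. Repeat the following round $r$ times.
   - List the nodes with $0<x_i<1$ in the Morton order of the square $[-1,1)^2$. Cut the list into consecutive groups of four, leaving at most three nodes over.
   - For each group find a nonzero real vector $c$, supported on the group, with $\sum c_i=0$ and $\sum c_iz_i=0$. Scale it so that the four entries of $x+c$ lie in $[0,1]$ and one of them is $0$ or $1$.
   - Add these vectors to $x$, and round to the nearest multiples of $\theta$.
2. Set the remaining fractional entries to $0$ or $1$ so that the sum is $k$.

---

**Lemma 3.4.** *Algorithm 3.2 is correct and is a short program. Its input and output satisfy $\|K^0(\xi-x)\|_\infty=O(\ell^3)$.*

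*Proof.* Each $c$ solves three homogeneous real equations in four unknowns, and is found in exact rational arithmetic. A round consists of a sort and $O(1)$ further matrix steps.

If $m\ge4$ entries are fractional, a round leaves at most $m-\lfloor m/4\rfloor\le3+\frac34(m-3)$ of them. So at most three remain after Step 1. The roundings to multiples of $\theta$ change $x$ by at most $rN\theta\le1/4$ in the $1$-norm in all. The sum therefore stays within $3/4$ of $k$. At the end there are thus at most $k$ ones and at least $k$ nonzero entries, so Step 2 is possible. These roundings and Step 2 change each entry of $K^0x$ by $O(\ell)$.

It remains to bound the effect of the vectors $c$ of one round on the entry of $K^0x$ at a node $z$. Assign each group to the smallest dyadic square containing it. The side $s$ of that square is at least $\delta/\sqrt2>\rho$, so only $O(\ell)$ sizes occur. The nodes in each quarter of a square are consecutive in the list. A group assigned to the square must straddle one of the three boundaries between quarters, so each square receives at most three groups.

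Fix $s$, and note that $|c_i|\le1$. There are $O(1)$ squares of side $s$ at distance less than $s$ from $z$. Each of their groups contributes at most $4\ln(1/\rho)=O(\ell)$.

For $j\ge1$, there are $O(j)$ squares at a distance in $[js,(j+1)s)$. On such a square, $\zeta\mapsto\ln|z-\zeta|$ is within $O(1/j^2)$ of a real affine function, by Taylor's theorem. The vector $c$ annihilates affine functions, so each group contributes $O(1/j^2)$. The sum over $j\le3/s$ is $O(\ell)$.

Each size therefore contributes $O(\ell)$, each round $O(\ell^2)$, and all rounds together $O(\ell^3)$. □

### 3.5 Putting the two phases together

*Proof of Theorem 3.1.* To split $J$, run Algorithm 3.1 and round its output to the nearest multiples of $\theta$ in $[0,1]$. The result $x$ satisfies $\|x-x^*\|_\infty\le3\theta/4$, and is a valid input to Algorithm 3.2. Let $F$ be the support of the output $\xi$.

Write $y$ for the zero of $\Phi_1$, so that $x^*=\sigma(y)$. If $j\in F$, then $x_j>0$. Hence $x_j^*\ge\theta/4$ and $y_j\ge-\ln(4/\theta)$. Similarly, $y_i\le\ln(4/\theta)$ for $i\in F'$. Now
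$$u=K\xi+f=-y+K^0(\xi-x^*)+(\text{a constant vector}).$$
By (3.4) and Lemma 3.4,
$$\ln|C_{ij}|\le2\ln(4/\theta)+2\|K^0(\xi-x^*)\|_\infty=O(\ell^3).$$

By (3.2), each of the $\lceil\log_2N\rceil$ levels of halving multiplies the bounds on $\|L\|$ and $\|L^{-1}\|$ by at most $1+\|C\|\le2^{O(\ell^3)}$. This gives $2^{O(\ell^4)}$.

All sets $J$ of one level are split together, as diagonal blocks. The numbers $\ln|w_i|$ are partial row sums of the matrix of logarithms of distances. So the whole procedure is a short program.

Finally, moving each node by $\delta/(16N)$ changes each difference of nodes by a relative amount of at most $1/(8N)$. An entry of $C$ involves at most $2N$ differences, so its modulus at most doubles. □

## 4 Reduction of a Nonsymmetric Matrix to Hessenberg Form

Put $\gamma=\varepsilon/(100N)$, and take $A'$ and $\kappa$ from Lemma 2.3. Let $v'=v+\gamma\chi$, where $\chi$ is distributed like a column of $G$. Let $\mu$ have real and imaginary parts uniform in $[-1/4,1/4]$. All these random variables are independent. Entrywise steps can sample them to any accuracy $2^{-\ell^{O(1)}}$, apart from an event of negligible probability.

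Define $\tilde A=A'/4+\mu I$, with eigenvalues $z_j$ and spectral projectors $P_j$. Put
$$\delta=\frac1{4\kappa},\qquad m=\Bigl\lceil\log_2\frac3\delta\Bigr\rceil,\qquad\beta=\frac{2^{-m}}{400N},\qquad\nu=\frac{\gamma}{200N^{3/2}}.$$

**Lemma 4.1.** *With probability at least $0.9$, all of the following hold.*

*(i) The conclusions of Lemma 2.3 hold, and $\|\chi\|\le3$. Thus $|z_j|<0.9$, the $z_j$ are at least $\delta$ apart, and $\|P_j\|\le\kappa$.*

*(ii) $\|P_jv'\|\ge\nu$ for all $j$.*

*(iii) The real and imaginary parts of all $z_j$ are at distance at least $\beta$ from the multiples of $2^{-m}$.*

*Proof.* Part (i) fails with probability at most $0.02$.

For (ii), fix $G$, and let $y$ be a unit left eigenvector for $z_j$. Since $P_j$ has rank one and norm at least $1$, we have $\|P_jv'\|\ge|y^*v'|$. The real or the imaginary part of $y^*v'$ is Gaussian with standard deviation at least $\gamma/\sqrt{2N}$. So $|y^*v'|<\nu$ has probability at most $2\nu\sqrt N/\gamma=1/(100N)$.

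In (iii), each of the $2N$ numbers is uniform modulo $2^{-m}$, and fails with probability $1/(200N)$. □

### 4.1 The eigenvectors

We use the matrix sign function, as in [8, 22]. To avoid deflation and rank revealing factorisations, we extract the binary digits of all the eigenvalues at once.

**Lemma 4.2.** *On the event of Lemma 4.1, let $X=(P_1v',\dots,P_Nv')$. Then $\|X\|,\|X^{-1}\|\le2^{O(\ell)}$. For any $p=\ell^{O(1)}$, a short program computes $X$ and the $z_j$, in some order, to within $2^{-p}$.*

*Proof.* The columns of $X$ have norms between $\nu$ and $2\kappa$. The projector $P_j$ is the product of column $j$ of $X$ and row $j$ of $X^{-1}$, so that row has norm at most $\kappa/\nu$. This proves the bounds.

Let $\operatorname{sgn}$ replace each eigenvalue of a matrix by the sign of its real part. Put
$$Y_0=\tilde A,\qquad\Sigma_j=\operatorname{sgn}(Y_{j-1}),\qquad Y_j=2Y_{j-1}-\Sigma_j\qquad(1\le j\le m).$$
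The eigenvalues of $Y_j$ have real parts in $(-1,1)$ and moduli at most $2^{m+1}$. Each such real part is $2^j$ times the difference between some $\operatorname{Re}z_i$ and a multiple of $2^{-j}$. So its modulus is at least $\beta$.

If two eigenvalues of $\tilde A$ receive the same $m$ signs, their real parts differ by less than $2^{1-m}$. Apply the same construction to $-\mathrm i\tilde A$ to obtain $\Sigma_{m+1},\dots,\Sigma_{2m}$. Since $\sqrt2\cdot2^{1-m}<\delta$, distinct eigenvalues receive distinct sequences of $2m$ signs.

We approximate each sign by the iteration $Y\leftarrow(Y+Y^{-1})/2$. For an eigenvalue $s$ with positive real part, one iteration squares $c=(s-1)/(s+1)$. Initially $1-|c|^2=4\operatorname{Re}s/|s+1|^2\ge2^{-O(\ell)}$. Hence the scalar iterates and their reciprocals are bounded by $2^{O(\ell)}$, and $O(\ell+\log p')$ iterations give error $2^{-p'}$. Negative real parts are symmetric.

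These truncation errors move the eigenvalues of the later $Y_j$ by at most $2^{m-p'}$, which we make smaller than $\beta/2$. All the matrices involved are functions of $\tilde A$, so their norms are at most $\kappa$ times the scalar bounds. The computation is therefore regular, and Lemma 2.1 gives the $\Sigma_j$ to any accuracy $2^{-\ell^{O(1)}}$.

Now begin with the single column $v'$. For $j=1,\dots,2m$, replace every column $x$ by the two columns $\frac12(I\pm\Sigma_j)x$, and discard the zero columns. At each stage the columns are the vectors $\sum_{i\in I}P_iv'$, where $I$ runs over a partition of the eigenvalues. So there are at most $N$ of them, each of moderate norm. Applying $P_i$ for some $i\in I$ shows that each has norm at least $\nu/\kappa$.

Zero columns can thus be recognised by comparing squared norms with $\nu^2/(2\kappa^2)$, and removed using prefix sums. This computation is regular and ends with $X$. The $z_j$ form the diagonal of $X^{-1}\tilde AX$. □

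### 4.2 The Algorithm

---

**Algorithm 4.1.** *Hessenberg reduction*

**Input:** $A$, $v$ and $\varepsilon$, as in Theorem 1.1(a).

**Output:** $Q$ and $H$, or a report of failure.

1. Draw $G$, $\chi$ and $\mu$. Compute $X$ and $z_1,\dots,z_N$ by Lemma 4.2.
2. Apply Theorem 3.1, with separation $\delta/2$, to approximations of the $z_j$ with error at most $\delta/(32N)$. Put the $z_j$ and the columns of $X$ in the resulting order.
3. Form the lower triangular matrix with entries $\tilde L_{ij}=\prod_{l<j}(z_i-z_l)/|z_j-z_l|$.
4. Compute the QR decomposition of $X\tilde L$. Let $Q$ be the real part of the computed unitary factor, and let $H$ be the upper Hessenberg part of $Q^TAQ$.
5. Evaluate $\|Q^TQ-I\|_F$, $\|Q^TAQ-H\|_F$ and $\|Qe_1-v\|$ to within $\varepsilon/4$. Return $Q$ and $H$ if all three values are at most $\varepsilon/2$. Otherwise report failure.

---

*Proof of Theorem 1.1(a).* Assume the event of Lemma 4.1. First consider Steps 3 and 4 in exact arithmetic, with the exact $X$ and $z_j$.

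The matrix $\tilde L$ is the matrix (3.1) with its columns multiplied by numbers of modulus one. By Theorem 3.1 and Lemma 4.2, both $X\tilde L$ and its inverse have norm at most $2^{O(\ell^4)}$.

Column $j$ of $X\tilde L$ is
$$\prod_{l<j}\frac{\tilde A-z_lI}{|z_j-z_l|}\;v'=\pi_j(A')\,v',$$
where $\pi_j$ has degree $j-1$ and a positive leading coefficient. Hence $X\tilde L$ equals the real Krylov matrix $(v',A'v',\dots,A'^{N-1}v')$ times an upper triangular matrix with positive diagonal. The two matrices have the same unitary factor $Q_0$, which is therefore real.

The first $j$ columns of $Q_0$ span the $j$-th Krylov space of $A'$ and $v'$. So $Q_0^TA'Q_0$ is upper Hessenberg and $Q_0e_1=v'/\|v'\|$. Moreover,
$$\|A-A'\|_F\le3\sqrt N\gamma\le\varepsilon/100,\qquad\|Q_0e_1-v\|\le6\gamma\le\varepsilon/100.$$

To compute $\tilde L$, take logarithms of the differences $z_i-z_l$ for $l<i$, form prefix sums along the rows, subtract the logarithms of the denominators, and exponentiate. The choice of branches has no effect on the result. The differences have modulus at least $\delta$, and the exponents have real part at most $O(\ell^4)$. So this computation is regular.

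By Lemmas 2.1 and 2.2, we obtain $Q_0$ accurately enough that all three residuals are below $\varepsilon/4$, provided Step 1 is run to a sufficient accuracy $2^{-\ell^{O(1)}}$. Step 5 then accepts.

One run therefore succeeds with probability greater than $1/2$, and Step 5 never accepts an incorrect answer. Make $\lceil\ell\rceil$ independent runs and keep the first answer accepted. The probability of failure is at most $2^{-\ell}=\varepsilon/N$. □

### 4.3 A converse

The next theorem applies to any algorithm for the task of Theorem 1.1(a).

**Theorem 4.3.** *Let $X,Y\in\mathbb R^{n\times n}$ have norm at most $1$. Let $N=3n+1$ and $0<t\le c_0/N^2$, where $c_0$ is a small absolute constant. One Hessenberg reduction of order $N$, with $v=e_1$ and $\varepsilon=t^4$, yields $XY$ with error $O(N^{3/2}t)$. The remaining work is one transposition and $O(1)$ shifts, sums and diagonal scalings of matrices.*

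*Proof.* Divide the indices $2,\dots,N$ into consecutive blocks $I_1,I_2,I_3$ of size $n$. Let $\Omega$ have $X$ in block $(I_1,I_2)$ and $-X^T$ in block $(I_2,I_1)$. Let $\hat Y$ have $Y$ in block $(I_2,I_3)$. All their other entries are zero. Then $\hat Y\Omega=0$, and the only nonzero block of $\Omega\hat Y$ is $XY$, in position $(I_1,I_3)$.

Let $J$ have ones on the subdiagonal and zeros elsewhere, and put
$$A=J+t\hat Y+t^2(\Omega J-J\Omega).$$
The orthogonal matrix $P=\exp(t^2\Omega)$ fixes $e_1$, and
$$P^TAP=H_0+O(t^4),\qquad H_0=J+t\hat Y-t^3\Omega\hat Y.$$

Reduce $A/2$, and call the output $Q$ and $H/2$. Let $U$ be $P^T$ times the orthogonal polar factor of $Q$. For some $\eta=O(t^4)$ we have $\|H_0U-UH\|\le\eta$ and $\|Ue_1-e_1\|\le\eta$.

Let $b_j$ be the norm of the part of column $u_j$ of $U$ below the diagonal. We show by induction that $b_j\le2j\eta$. This holds for $j=1$. Suppose that it holds for $j\le k$.

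The upper triangular part $R$ of the leading $k\times k$ block of $U$ then satisfies $R^TR=I+E$, with $\|E\|_F=O(N^{3/2}\eta)$. From $R=R^{-T}+R^{-T}E$ it follows that the first $k$ columns of $U$ are, together, within $O(N^{3/2}\eta)$ of $\pm e_1,\dots,\pm e_k$.

If $k<N$, this gives $H_0u_k=\pm e_{k+1}+O(t)$. Hence $h_{jk}=O(t)$ for $j\le k$, and $|h_{k+1,k}|=1+O(t)$. Up to an error of norm $\eta$,
$$h_{k+1,k}u_{k+1}=H_0u_k-\sum_{j\le k}h_{jk}u_j.$$
Take the components below position $k+1$. As $H_0$ is Hessenberg with norm $1+O(t)$, we get
$$b_{k+1}\le(1+O(Nt))(2k+1)\eta\le(2k+2)\eta.$$

Thus $U$ is within $O(N^{3/2}\eta)$ of a diagonal sign matrix $D$. Since $P=I+O(t^2)$, the signs can be read from the diagonal of $Q$. Finally $DHD=H_0+O(N^{3/2}t^4)$, so block $(I_1,I_3)$ of $-t^{-3}DHD$ is $XY+O(N^{3/2}t)$. □

## 5 Related Problems

We now prove the remaining parts of Theorem 1.1. Keep $\gamma$ and $\kappa$ as in Section 4, and put $\varepsilon'=\varepsilon/(100\kappa)$. Since $\log(N/\varepsilon')=O(\ell)$, a call with accuracy $\varepsilon'$ is still a short program. The other computations below are regular on the event of Lemma 2.3. In each case we check the residuals and repeat, as in Section 4.2.

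### 5.1 Reduction of a symmetric matrix to tridiagonal form

Apply part (a) with accuracy $\varepsilon'$. The matrix $Q^TAQ$ is symmetric, and its part below the subdiagonal has Frobenius norm at most $\varepsilon'$. It is therefore within $2\varepsilon'$ of its tridiagonal part. This proves (b).

### 5.2 Reduction to bidiagonal form

Take $A'=A+\gamma G$, so that $\|A'\|\le2$ and $\|A'^{-1}\|\le\kappa$. Apply part (b) to $A'^TA'/4$ with accuracy $\varepsilon'$. We obtain $V$ with
$$V^TA'^TA'V=T+E,$$
where $T$ is tridiagonal and $\|E\|_F\le4\varepsilon'$.

Compute $A'V=UR$ by Lemma 2.2. Then $R=R^{-T}T+R^{-T}E$. The first term vanishes above the first superdiagonal, and $\|R^{-1}\|\le2\kappa$. So $R=U^TA'V$ is within $8\kappa\varepsilon'$ of its bidiagonal part. Since $\|A-A'\|_F\le\varepsilon/100$, this proves (c).

### 5.3 Reduction to Hessenberg-Triangular form

Take $A_2'=A_2+\gamma G$ and $C=AA_2'^{-1}$. Apply part (a) to $C/\kappa$ with accuracy $\varepsilon'$. We obtain $Q^TCQ=H_1+E$, where $H_1$ is Hessenberg and $\|E\|_F\le\kappa\varepsilon'$.

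Compute the QR decomposition $A_2'^{-1}Q=ZR^{-1}$. Then $A_2'Z=QR$ and $\|R\|\le4$. Therefore
$$Q^TA_2'Z=R+(Q^TQ-I)R,\qquad Q^TAZ=H_1R+ER.$$
The matrix $H=H_1R$ is Hessenberg, and both error terms have Frobenius norm at most $4\kappa\varepsilon'$. Since $\|A_2-A_2'\|_F\le\varepsilon/100$, this proves (d) and completes the proof of Theorem 1.1. □

## 6 I/O and Seek Complexities

It remains to find the cost of a matrix step. Let $W$ be the number of words moved, so that the number of I/Os is $W/B$, and let $S$ be the number of seeks. In Sections 6.1 and 6.2, a matrix entry occupies one word.

### 6.1 Matrix Transposition and Multiplication

A *pass* reads $O(1)$ arrays and writes $O(1)$ arrays, each from left to right, on a schedule that does not depend on the data. Let their total length be $w\ge M$.

On one disk, buffers of size $\Theta(M)$ implement a pass with $O(w)$ words and $O(w/M)$ seeks.

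On two disks, $O(w)$ words and $O(1)$ seeks suffice. Keep the arrays on the first disk. Give each block access of the pass a slot on the second disk, in the order of the schedule. One sweep per input array fills the slots to be read, one sweep executes the pass, and one sweep per output array collects the results.

Radix sorting by destination address takes one pass per address bit. So $O(\log N)$ passes transpose a matrix, or convert between row major order and storage by tiles.

**Theorem 6.1.** *Two $N\times N$ matrices in row major order can be multiplied with*

*(a) $W=O(N^3/\sqrt M+N^2\log N)$ and $S=O(\log N)$, on two disks with $O(N^3/\sqrt M)$ words of space;*

*(b) $W=O(qN^3/\sqrt M+N^2\log N)$ and $S=O\bigl(N^3/(qM^{3/2})+(N^2/M)\log N\bigr)$, on one disk, for any $1\le q\le N/\sqrt M$.*

*In (b), the logarithmic terms are absent if the matrices are stored by tiles of a suitable side $\Theta(\sqrt M)$.*

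*Proof.* We compute $Z=XY$. Choose tiles of side $s=\Theta(\sqrt M)$ so that eight fit in the main memory. By padding and rounding, assume that $n=N/s$ and $q$ are powers of two.

(a) Store $X$ by tile rows and $Y$ by tile columns. List the triples $(i,j,k)$ lexicographically. The corresponding sequence of tiles $X_{ik}$ repeats each tile row of $X$ exactly $n$ times. The sequence of tiles $Y_{kj}$ repeats the whole of $Y$ exactly $n$ times.

A copy followed by a merge doubles the number of repetitions. Both sequences are therefore built in $O(\log n)$ passes, whose lengths form a geometric series with sum $O(n^3s^2)$. One more pass multiplies corresponding tiles and sums over $k$.

(b) Group the tiles into $q\times q$ squares. There are $(n/q)^3$ updates $Z'\leftarrow Z'+X'Y'$ on such squares. For each update, copy $Y'$ and $Z'$ to a contiguous scratch area, placing tile column $j$ of $Z'$ just after tile column $j$ of $Y'$.

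For each tile $X'_{ik}$, read the tile and sweep the scratch area once. In the $j$-th pair of columns, pick up $Y'_{kj}$ and add $X'_{ik}Y'_{kj}$ to $Z'_{ij}$, block by block. At the end, copy $Z'$ back. An update costs $O(q^2)$ seeks and $O(q^4M)$ words, which gives the bounds. □

*Proof of Corollary 1.2.* A short program has $\ell^{O(1)}$ steps, and each number occupies $\ell^{O(1)}$ words. An entrywise step is one pass. So (b) and (c) follow from Theorem 6.1.

For (a), a recursive bilinear algorithm with its denominators cleared multiplies integer matrices exactly, in $O(\log N)$ levels and with $O(\log N)$ extra bits. An entrywise step consists of $N^2$ independent circuits of size $\ell^{O(1)}$. For (d), use the three dimensional multiplication algorithm [1]. □

### 6.2 A lower bound for one disk

The usual bound of $\Omega(N^3/M^{3/2})$ messages [5] assumes that a message holds at most $M$ words. Theorem 6.1 shows that it does not hold for seeks. We now find the bound that replaces it.

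Call an algorithm for $Z=XY$ *conventional* if it forms the $N^3$ products $x_{ik}y_{kj}$ in the main memory and adds them up, and every data word holds an input entry or a partial sum for one entry of $Z$. The input starts on the disk in a single copy, in any layout. The output must end on the disk.

**Theorem 6.2.** *On one disk, every conventional matrix multiplication satisfies $W\,(S+N^2/M)=\Omega(N^6/M^2)$.*

*Proof.* We treat stretches of the disk as the processors of a distributed machine, and count as in [15].

Let $\lambda$ be a multiple of $M$. Cut the disk into *zones* of $\lambda$ words. A move to an adjacent block changes zone for only one of the $\lambda/B$ possible offsets of the cuts. So for some offset the execution consists of at most $S+W/\lambda$ *visits*, where a visit is a maximal period with the head in one zone. The first I/O counts as a seek.

Divide the visits to each zone into batches of $\lambda/M$ consecutive visits, the last batch possibly shorter. Count only products that contribute to the output.

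An input entry used in a batch is in the zone when the batch begins, or in the main memory when one of its visits begins. If the batch contributes to $z_{ij}$, then a partial sum for $z_{ij}$ is in the zone when the batch ends, or in the main memory when one of its visits ends. So a batch involves at most $2\lambda$ entries of each matrix. By the Loomis–Whitney inequality, it forms at most $(2\lambda)^{3/2}$ distinct products.

A zone with $r\ge\lambda/M$ visits has at most $2rM/\lambda$ batches, and accounts for at most $4\sqrt{2\lambda}\,rM$ products.

A zone with fewer visits has a single batch. Let $a$ be the number of input entries that start in it plus the number of output entries that end in it. The batch involves at most $\min(2\lambda,a+rM)$ entries of each matrix, and forms at most $\sqrt{2\lambda}\,(a+rM)$ products.

Summing over the zones gives
$$N^3\le4\sqrt{2\lambda}\,\bigl(3N^2+M(S+W/\lambda)\bigr).$$
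For $\lambda\le N^2/1152$, this implies
$$S+\frac W\lambda\ge\frac{N^3}{12M\sqrt\lambda}.\tag{6.1}$$

Put $S'=S+N^2/M$ and $\lambda_0=(N^3/(36MS'))^2$. Then $\lambda_0\le N^2/1296$. If $\lambda_0<M$, then $S'>N^3/(36M^{3/2})$, and the bound $W=\Omega(N^3/\sqrt M)$ of Hong and Kung [14] finishes the proof.

Otherwise choose $\lambda\in[\lambda_0/2,\lambda_0]$. The right side of (6.1) is at least $3S'$. Hence
$$W\ge2S'\lambda\ge S'\lambda_0=\frac{N^6}{1296M^2S'}.\qquad\square$$

For matrices stored by tiles, Theorem 6.1(b) attains this bound for every $q$.

These results also answer the question in [18] on blocks moved per seek. On one disk, transposition and multiplication can both move $\Omega(M/B)$ blocks per seek. The transposition above pays a factor $O(\log N)$ in data movement for this, while the multiplication pays nothing asymptotically when $N\ge\sqrt M\log N$. For sufficiently large $N^2/M$, conventional multiplication with $W=O(N^3/\sqrt M)$ cannot exceed $O(M/B)$ blocks per seek on one disk. A second disk removes this limit.

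## Conclusions

With randomisation and polylogarithmic precision, the four classical two sided reductions of real square matrices need only polylogarithmically many matrix steps. They inherit the depth, data movement and seek complexity of matrix multiplication, up to polylogarithmic factors. The column by column dependence of the known stable algorithms is therefore not forced by the problems.

The result concerns asymptotic complexity. The powers of $\ell$ are large, and we have not tried to reduce them. The algorithms compute eigenvectors on the way to the condensed form, so they do not speed up an eigenvalue solver. What they add is an orthonormal basis for the whole sequence of Krylov spaces, at low precision and low depth.

We do not know whether $O(\ell)$ bits of precision suffice at this depth, or whether the random perturbation can be avoided. The ordering of Section 3 is already deterministic.
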